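# One-Pass Correlated Rounding of Uniform Matroids and the Optimality of Label Trees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen et al. (ICALP 2017) round all points of a uniform matroid polytope on $k$ labels simultaneously, preserving marginals and stretching expected $\ell_1$ distances by $O(\log k)$. Their label tree algorithm can be run in one pass while keeping $O(\log k)$ labels undecided. Recent algorithms achieve constant stretch, but they use the whole input at once. We show that this difference is inherent. (1) For rank $\lceil k/2\rceil$ and $\log k\le s\le k$, the best stretch of a one-pass algorithm with $s$ undecided labels is $\Theta(\log k/\log(2s/\log k))$. In particular, label trees are optimal up to a constant factor when $s=O(\log k)$. (2) For the same rank, constant stretch in one pass requires $k^{\Omega(1)}$ bits of memory. (3) For rounding the cube $[0,1]^k$ with constant stretch $\alpha\in(2m-1,2m+1)$ and no cardinality constraint, the least possible error on prefix sums is $k^{1/(2m)+o(1)}$. The lower bounds are self-contained. The upper bound in (1) uses recent results of Anari, Haqi and Ma and of Cesari and Colomboni.

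**Keywords and phrases** dependent rounding, correlated sampling, streaming lower bounds, discrepancy

## 1 Introduction

Dependent rounding converts a fractional solution into a random feasible integral solution with the same marginals. Chen, Di Castro, Karnin, Lewin-Eytan, Naor and Schwartz [6], motivated by multi-label classification, asked that many solutions be rounded together so that nearby solutions stay close.

Formally, a *rounding* of $\mathcal X\subseteq[0,1]^k$ is a random map $Z:\mathcal X\to\{0,1\}^k$ with $\mathbb E[Z(\mathbf y)]=\mathbf y$ for all $\mathbf y$. Its randomness, the *seed*, is shared by all inputs. It has *stretch* $\alpha$ if
$$\mathbb E\|Z(\mathbf y)-Z(\mathbf y')\|_1\le\alpha\|\mathbf y-\mathbf y'\|_1\qquad\forall\,\mathbf y,\mathbf y'\in\mathcal X .$$
A rounding of the uniform matroid polytope $\mathcal P_b=\{\mathbf y\in[0,1]^k:\sum_i y_i\le b\}$ must also take its values in $\mathcal P_b$.

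The algorithm of [6] places the labels at the leaves of a binary *label tree* and performs Srinivasan's pairwise rounding step [13] at each internal node. A balanced tree gives stretch $O(\log k)$. Since a subtree passes only one label to its parent, the algorithm can read its input once and settle almost every label as it goes. Constant stretch is now known [1, 5], through a maximum-entropy distribution that depends on all coordinates. We ask whether the stretch of [6] can be improved without losing its one-pass structure.

A *one-pass* rounding reads $y_1,\dots,y_k$ in order, with free access to the seed and to the current position. We consider three resources.

- It has *buffer* $s$ if, for each $t$, after reading $y_t$ it has irrevocably fixed all but $s$ of $Z_1,\dots,Z_t$. Its memory is unlimited.
- It has $M$ bits of *memory* if it is in one of $2^M$ states between reads. It prints the selected labels on a write-only tape, at any time and in any order.
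- Let $D_t(\mathbf y)=\sum_{i\le t}(Z_i(\mathbf y)-y_i)$. Any rounding, one-pass or not, has *prefix error* $s$ if $\mathbb E[\max_t D_t(\mathbf y)^2]\le s^2$ for all $\mathbf y$.

Our first two theorems show that a binomial coefficient governs the trade-off with stretch. Logarithms are to base 2.

▶ **Theorem 1.** *There is a constant $c>0$ with the following property. Let $\alpha,s\ge1$ be integers, and suppose that a rounding of $\mathcal P_{\lceil k/2\rceil}$ with stretch $\alpha$ (a) has prefix error $s$, or (b) is one-pass with buffer $s$, or (c) is one-pass with $s\ge\log k$ bits of memory. Then*
$$\binom{\alpha+s}{s}\ge k^c .$$
*This holds even if inputs are half-integral and the order of the labels depends on the seed.*

▶ **Theorem 2.** *Let $d,s\ge1$ be integers with $\binom{d+s}{s}\ge k$. There is a one-pass rounding of $[0,1]^k$ with stretch $24d+1$, buffer $s$ and prefix error $s$ that always selects $\lfloor\sum_i y_i\rfloor$ or $\lceil\sum_i y_i\rceil$ labels. If the coordinates are multiples of $2^{-\lceil\log k\rceil}$, it uses $O(s\log k)$ bits of memory.*

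▶ **Corollary 3.** *The following hold for $\mathcal P_{\lceil k/2\rceil}$ and large $k$.*

1. *For $\log k\le s\le k$, the best one-pass stretch with buffer $s$ is $\Theta\big(\log k/\log(2s/\log k)\big)$.*
2. *For $\log^3k\le M\le k$ and coordinates that are multiples of $2^{-\lceil\log k\rceil}$, the best one-pass stretch with $M$ bits of memory is $\Theta(\log k/\log M)$.*
3. *Label tree rounding has stretch $\Omega(\log k)$ for every input-independent distribution over label trees.*

For constant stretch we determine the exact exponent of the prefix error. It is a step function of the stretch, with steps at the odd integers. For example, no constant stretch below 3 improves on the order $\sqrt k$ of independent rounding.

▶ **Theorem 4.** *Fix an integer $m\ge1$, a real $\alpha\in(2m-1,2m+1)$, and the order of the labels. The least prefix error of a rounding of $[0,1]^k$ with stretch $\alpha$ is $k^{1/(2m)+o(1)}$. Moreover, a one-pass rounding of $\mathcal P_{\lceil k/2\rceil}$ with stretch $\alpha$ needs buffer and memory $\Omega(k^{1/(2m)})$.*

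The construction behind Theorem 4 is offline and does not enforce a cardinality constraint. We do not determine the exponent when $\alpha\ge3$ is an odd integer.

Our lower bounds rest on two ideas. First, a one-pass algorithm must keep every prefix nearly balanced, because the remaining coordinates may leave no room for repair. Second, balance has a price at every scale. If the sub-blocks of an interval rarely react to one another's inputs, their errors accumulate like a random walk. If they do react, this costs stretch. Reactions at different scales involve different pairs of labels, so their costs add.

We close the introduction with related work. Naor et al. [8] improved the stretch of [6] to $O(\log b)$. Anari, Haqi and Ma [1] obtained stretch 6 for bases and 12 for $\mathcal P_b$ under a covariance conjecture, which Cesari and Colomboni [5] proved. The only earlier lower bound we know of is the factor 2 for rank one (see [3, 8]). Without a stretch requirement, uniform matroids can be rounded online with no buffer [9]. Discrepancy with recourse [7] is a related problem in which the solution may depend on the history of updates.

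The form of our trade-off resembles that of Pătraşcu and Demaine [10] for partial sums, and we borrow their device of charging a pair to its lowest common ancestor. Adding oscillations across scales comes from proofs of Schmidt's discrepancy theorem [12, 14]. Binomial trade-offs like that of Theorem 2 go back to Bentley and Saxe [4].

## 2 Preliminaries

For $\theta\sim Unif[0,1)$, the variable $\lfloor x+\theta\rfloor$ has mean $x$, and $\mathbb E|\lfloor x+\theta\rfloor-\lfloor x'+\theta\rfloor|=|x-x'|$. Among integer variables with mean $x$, it minimizes the expectation of every convex function. This follows from Jensen's inequality for the piecewise linear interpolation of the function.

For the lower bounds, let $\varepsilon=1/q$ with $q\ge2$ an integer. Let $Z$ be a random map from $\{0,\varepsilon\}^k$ to $\{0,1\}^k$, and let $\mathbf y\in\{0,\varepsilon\}^k$ be uniform and independent of $Z$. Write $\mathbf y^{(i)}$ for $\mathbf y$ with coordinate $i$ switched, and define
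$$\mathrm{Inf}(i,t)=\mathbb E|Z_t(\mathbf y)-Z_t(\mathbf y^{(i)})|,\qquad U_I=\sum_{t\in I}(Z_t(\mathbf y)-y_t).$$

Take a *window* $K$ of $B^m$ consecutive positions and build the complete $B$-ary tree on it. We identify nodes with intervals. For a node $J$ and distinct children $I,I'$ of $J$, put
$$A(I,I')=\frac1{|I|}\sum_{i\in I,\,t\in I'}\mathrm{Inf}(i,t),\qquad \gamma_J=\frac1B\sum_{I\ne I'}A(I,I').$$
Let $\gamma_j$ be the average of $\gamma_J$ over the nodes of height $j$. Each pair of positions has one lowest common ancestor, so
$$\frac1{|K|}\sum_{i\in K}\mathrm{Inf}(i,i)+\sum_{j=1}^m\gamma_j\le\frac1{|K|}\sum_{i\in K}\sum_{t=1}^k\mathrm{Inf}(i,t).\tag{1}$$

To *restrict* to distinct children $I_1,\dots,I_n$ of $J$, choose a uniform position in each of them, and freeze the seed and all other coordinates. Every quantity becomes a function of $\chi\in\{-1,1\}^n$, where $\chi_c=1$ means that the free coordinate of $I_c$ equals $\varepsilon$. Write $U_c=U_{I_c}$ and $\partial_cf=f|_{\chi_c=1}-f|_{\chi_c=-1}$. Note that $\partial_cU_c\in\mathbb Z-\varepsilon$.

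▶ **Observation 5.** *Let $\beta_c=\sum_{c'\ne c}\mathbb E_\chi|\partial_{c'}U_c|$. For independent uniform $\chi,\chi'$, we have $\mathbb E|\partial_cU_c(\chi)-\partial_cU_c(\chi')|\le\beta_c$.*

**Proof.** Change $\chi$ into $\chi'$ one coordinate at a time. Coordinate $c'\neq c$ changes with probability $1/2$, and $\mathbb E_\chi|\partial_{c'}\partial_cU_c|\le2\,\mathbb E_\chi|\partial_{c'}U_c|$. ◀

## 3 A Lower Bound for One-Pass Rounding

We first take $\varepsilon=1/2$. The basic building block says that a function whose partial derivatives stay near nonzero constants must be large.

▶ **Lemma 6.** *Let $H:\{-1,1\}^n\to\mathbb R$, and let $\lambda_1,\dots,\lambda_n$ be reals with $|\lambda_c|\ge1/2$. Then*
$$4\sqrt n\,\mathbb E|H|\ge\frac n4-\sum_c\mathbb E|\partial_cH-\lambda_c| .$$

**Proof.** By negating coordinates, assume that every $\lambda_c\ge1/2$. Let $T=\sum_c\chi_c$ and $w(t)=(1-|t|/(2\sqrt n))_+$. Then $0\le w\le1$, and $\mathbb E\,w(T-\chi_c)\ge1/2$ because $\mathbb E|T-\chi_c|\le\sqrt n$. The right side of the claim is therefore at most
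$$\sum_c\mathbb E[\partial_cH\cdot w(T-\chi_c)]=\mathbb E\Big[H\cdot2\sum_c\chi_cw(T-\chi_c)\Big].$$
The factor multiplying $H$ equals
$$n\big(w(T-1)-w(T+1)\big)+T\big(w(T-1)+w(T+1)\big).$$
Since $|t|w(t)\le\sqrt n/2$, its absolute value is at most $\sqrt n+(\sqrt n+2)\le4\sqrt n$. ◀

For $I=\{l+1,\dots,r\}$, let $\mathrm{osc}(I)$ and $\mathrm{mid}(I)$ be the length and the midpoint of the smallest real interval containing $D_l,\dots,D_r$. Define the *gain* of a node $J$ by
$$g_J=\mathbb E\,\mathrm{osc}(J)-\frac1B\sum_{I\text{ child of }J}\mathbb E\,\mathrm{osc}(I).$$

▶ **Lemma 7.** *If $B=2n+2$ with $n\ge1$, then every internal node $J$ satisfies*
$$\frac{16g_J}{\sqrt n}+32\gamma_J\ge1\qquad\text{and}\qquad4g_J+\frac{2\gamma_J}n\ge1 .$$

**Proof.** Choose $a$ uniformly from $\{1,\dots,n+1\}$. Let $L$ and $R$ be children number $a$ and $a+n+1$, and let $I_1,\dots,I_n$ be the children between them. Put $H=\mathrm{mid}(R)-\mathrm{mid}(L)$. Then
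$$\mathrm{osc}(J)\ge\tfrac12\big(\mathrm{osc}(L)+\mathrm{osc}(R)\big)+|H|.$$
Every child belongs to exactly one of the $n+1$ pairs $(L,R)$, so $g_J\ge\mathbb E|H|$.

If $l$ is the last position of $L$ and $r$ is the last position of $I_n$, then
$$H=\big(D_l-\mathrm{mid}(L)\big)+\sum_{c=1}^nU_c+\big(\mathrm{mid}(R)-D_r\big).\tag{2}$$
The first bracket depends only on the entries of $Z-\mathbf y$ in $L$, and the last only on those in $R$. Both are 1-Lipschitz in $\ell_1$. Now restrict to $I_1,\dots,I_n$.

By Observation 5, some value $\lambda_c$ of $\partial_cU_c$ satisfies $\mathbb E_\chi|\partial_cU_c-\lambda_c|\le\beta_c$. This value lies in $\mathbb Z-\frac12$, so Lemma 6 gives
$$4\sqrt n\,\mathbb E_\chi|H|\ge\frac n4-\sum_c\beta_c-\sum_c\mathbb E_\chi|\partial_c(H-U_c)| .$$
By (2), $|\partial_c(H-U_c)|\le\sum_{t\in J\setminus I_c}|\partial_cZ_t|$. After averaging over the restriction, each of the two sums is thus at most $\sum_{I\ne I'}A(I,I')=B\gamma_J\le4n\gamma_J$. Hence $4\sqrt n\,g_J\ge n/4-8n\gamma_J$, which is the first inequality.

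Equation (2) also shows that $\partial_cH\in\mathbb Z-\frac12$ unless the switch changes $Z$ on $L\cup R$. For each $a$ and $c$ we get
$$2\,\mathbb E|H|\ge\mathbb E|\partial_cH|\ge\tfrac12\big(1-A(I_c,L)-A(I_c,R)\big).$$
Average over the $n(n+1)$ choices of $(a,c)$. No ordered pair of children occurs twice, so the subtracted terms average to at most $B\gamma_J/(n(n+1))=2\gamma_J/n$. This gives the second inequality. ◀

▶ **Lemma 8.** *Let $\alpha,s\ge1$ be integers. If $\frac1k\sum_{i,t}\mathrm{Inf}(i,t)\le\alpha/2$ and $\mathbb E\max_t|D_t|\le s$, then $k\le\binom{\alpha+s}{s}^{195}$.*

**Proof.** Let $u=\min(\alpha,s)$, $v=\max(\alpha,s)$, $n=\lceil(v/u)^2\rceil$, $B=2n+2$ and $m=\lfloor\log_Bk\rfloor$. Disjoint windows of length $B^m$ cover at least half of the positions. For one of them, the right side of (1) is at most $\alpha$.

In this window, the average gains of the levels telescope to at most $\mathbb E\,\mathrm{osc}(K)\le2s$. Averaging Lemma 7 over each level and summing yields
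$$m\le32\alpha+32s/\sqrt n\qquad\text{and}\qquad m\le8s+2\alpha/n .$$
Use the first bound if $\alpha\le s$ and the second otherwise. Either way $m\le64u$. Since $B\le2(v/u)^2+4\le(1+v/u)^3$, we conclude that
$$k<B^{m+1}\le(1+v/u)^{195u}\le\binom{u+v}{u}^{195}.\qquad◀$$

The next lemma connects the one-pass models to prefix error. It holds for every $\varepsilon=1/q$.

▶ **Lemma 9.** *Let $Z$ be a one-pass rounding of $\mathcal P_b$ with $b=\lceil k/2\rceil$, and let $k'=\lfloor k/2\rfloor\ge1$. For almost every seed and uniform $\mathbf y\in\{0,\varepsilon\}^k$:*

1. *With buffer $s$, we have $\max_{t\le k'}|D_t|\le s+1$.*
2. *With $M$ bits of memory, we have $\big(\mathbb E\max_{t\le k'}D_t^2\big)^{1/2}\le M+O(\log k)$.*

**Proof.** Consider the finitely many points of $\mathcal P_b$ whose coordinates are multiples of $\varepsilon$. Since marginals are preserved, almost every seed has two properties at all these points. Integral coordinates are left unchanged, and a point of sum $b$ receives exactly $b$ labels. Fix such a seed.

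Let $t\le k'$. Since $b\le k-t$, we can extend $y_1,\dots,y_t$ to a point $\mathbf y^*$ of sum $b$ with at most one fractional coordinate after position $t$. The two properties give $|D_t(\mathbf y^*)|<1$. With buffer $s$, the outputs for $\mathbf y$ and $\mathbf y^*$ differ in at most $s$ of the first $t$ positions. This proves the first claim.

For the second, group the prefixes in $\{0,\varepsilon\}^t$ by their sum and by the state they lead to. There are at most $k2^M$ groups. Let $N$ be the set of positions that equal $\varepsilon$ in every prefix of a given group. Suppose that a label $i\le t$ is printed later, on some feasible continuation. The same continuation is feasible, and prints $i$, for every prefix in the group. Hence $i\in N$.

Comparing with $\mathbf y^*$ now gives $|D_t(\mathbf y)|\le|N|+1$. The group has probability at most $2^{-|N|}$. A union bound over groups and over $t$ gives $\Pr[\max_{t\le k'}|D_t|\ge x+1]\le k^22^{M-x}$, and the claim follows. ◀

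**Proof (of Theorem 1).** The cube $\{0,\frac12\}^k$ lies in $\mathcal P_{\lceil k/2\rceil}$. Number the labels in the order chosen by the seed. This changes neither the distribution of $\mathbf y$ nor the total $\sum_{i,t}\mathrm{Inf}(i,t)$, which is at most $k\alpha/2$. Lemma 8 proves (a).

For (b) and (c), apply Lemma 8 to the first $k'$ positions, treating the other coordinates as part of the seed. Its hypotheses hold with $3\alpha$ in place of $\alpha$ and, by Lemma 9, with $O(s)$ in place of $s$. These changes only affect the constant $c$, because
$$u\log(1+v/u)\le\log\binom{u+v}u\le u\log\big(e(1+v/u)\big)\qquad(1\le u\le v).\tag{3}$$
◀

## 4 A Matching One-Pass Algorithm

We extend label trees to nodes of arbitrary degree. A black-box use of a constant-stretch rounding could multiply the stretch at every level. We avoid this by using nested samples.

The *sequential sampler* for a distribution on subsets of $[N]$ visits the elements in a shared uniformly random order. It selects an element if that element's shared uniform threshold is below its conditional inclusion probability. For $\mathbf w\in\mathbb R^N$, let $\mu_{\mathbf w,l}$ be the distribution on $l$-subsets with $\mu_{\mathbf w,l}(S)\propto\exp(\sum_{i\in S}w_i)$. For $\mathbf h\in\mathbb R^N$, put
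$$\Phi_\mu(\mathbf h)=\int_{\mathbb R}\mathrm{Var}_{S\sim\mu}\big(|S\cap\{i:h_i\ge x\}|\big)\,dx .$$

▶ **Fact 10** ([1, 5]). *The sequential samples of $\mu_{\mathbf w,l}$ and $\mu_{\mathbf w,l+1}$ are nested. Suppose that $\mathbf w$ moves with velocity $\mathbf h$, and let $\dot{\mathbf x}$ be the velocity of the marginals of $\mu=\mu_{\mathbf w,l}$. Then the expected symmetric difference from the initial sample grows at instantaneous rate at most $4\Phi_\mu(\mathbf h)$, and $\Phi_\mu(\mathbf h)\le\frac32\|\dot{\mathbf x}\|_1$.*

Nestedness is shown in Lemmas 5 and 6 of [1]. The rate is the estimate in the proof of their Lemma 7 combined with their Lemma 10. The last bound is their Corollary 12. The conjecture assumed there is Theorem 1.1 of [5].

For $\mathbf r\in[0,1]^B$ with sum $R$, let $\nu_{\mathbf r}$ be the maximum-entropy distribution with marginals $\mathbf r$ on sets of size $\lfloor R\rfloor$ or $\lceil R\rceil$. For either size $l$, let $F(\mathbf r,l)$ be the sequential sample of $\nu_{\mathbf r}$ conditioned on size $l$.

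▶ **Lemma 11.** *Let $\eta\sim Unif[0,1)$ be independent of the sampler, and let $G(\mathbf r)=F(\mathbf r,\lfloor R+\eta\rfloor)$.*

1. *$F(\mathbf r,\lfloor R\rfloor)\subseteq F(\mathbf r,\lceil R\rceil)$.*
2. *Changing $r_a$ from 0 to 1 and increasing $l$ by one adds $a$ to $F(\mathbf r,l)$ and changes nothing else.*
3. *If the sums of $\mathbf r$ and $\mathbf r'$ lie in $[n,n+1]$ for an integer $n$, then $\mathbb E|G(\mathbf r)\triangle G(\mathbf r')|\le13\|\mathbf r-\mathbf r'\|_1$.*

**Proof.** Integral coordinates are deterministic and do not affect the others. This proves item 2, and lets us discard such coordinates in item 1.

Suppose that $\mathbf r\in(0,1)^B$ and $n<R<n+1$. Add a dummy element to every set of size $n$. This turns $\nu_{\mathbf r}$ into the maximum-entropy distribution on $(n+1)$-subsets with marginals $\mathbf x=(\mathbf r,n+1-R)$. That distribution has the form $\mu=\mu_{\mathbf w,n+1}$, with $\mathbf w$ smooth in $\mathbf r$. Conditioning on the dummy gives two distributions with the same weights and consecutive sizes, so item 1 follows from Fact 10.

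Let $\mathbf r$ move with velocity $\dot{\mathbf r}$. The size of $G$ changes at rate at most $\|\dot{\mathbf r}\|_1$, and by item 1 such a change costs one element, to first order. Changes at a fixed size contribute four times the average of $\Phi$ over the two conditional distributions. By the law of total variance, this is at most
$$4\Phi_\mu(\mathbf h)\le6\|\dot{\mathbf x}\|_1\le12\|\dot{\mathbf r}\|_1 .$$
Integration proves item 3 for interior points. The maximum-entropy distribution on a finite set is continuous in its marginals up to the boundary [2]. Hence $G$ is continuous in probability, and the bound extends to the boundary. ◀

Fix an ordered tree whose leaves are the labels, all at depth $d$. Write $Y_I=\sum_{i\in I}y_i$, and give each internal node $I$ an independent copy $F_I$ of $F$.

**Algorithm 1** Nested Tree Rounding

1. At the root $I$, set $W_I=\lfloor Y_I+\theta\rfloor$ with $\theta\sim Unif[0,1)$.
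2. At a node $I$ with children $I_1,\dots,I_B$, let $r_a=Y_{I_a}-\lfloor Y_{I_a}\rfloor$ and $S=F_I\big(\mathbf r,\,W_I-\sum_a\lfloor Y_{I_a}\rfloor\big)$. Set $W_{I_a}=\lfloor Y_{I_a}\rfloor+\mathbf 1_{\{a\in S\}}$.
3. Output the values $W$ at the leaves.

By induction from the root, $W_I\in\{\lfloor Y_I\rfloor,\lceil Y_I\rceil\}$ and $\mathbb E W_I=Y_I$. Also, $W_I$ is the sum of the values of the children of $I$.

▶ **Lemma 12.** *Algorithm 1 has stretch $24d+1$.*

**Proof.** By the triangle inequality, it suffices to treat $\mathbf y'=\mathbf y+\xi\mathbf e_i$ with $\xi>0$, where no integer lies strictly between $Y_I$ and $Y'_I$ for any $I$. By Lemma 11(2), both runs may use the integer parts $\lfloor Y_I\rfloor$ of the first run.

The expected difference at the root is $\xi$. At a node not containing $i$, Lemma 11(1) shows that the absolute differences of the children sum to $|W_I-W'_I|$. It remains to show that each internal node containing $i$ adds at most $24\xi$ in expectation.

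At such a node, write the sums of $\mathbf r$ and $\mathbf r'$ as $n+\rho$ and $n+\rho'$, with $0\le\rho<\rho'=\rho+\xi\le1$. For $l,l'\in\{0,1\}$, let
$$\delta_{ll'}=\mathbb E|F(\mathbf r,n+l)\triangle F(\mathbf r',n+l')|-|l-l'|\ge0 .$$
Any undefined term has coefficient zero below. Lemma 11(3) gives
$$(1-\rho')\delta_{00}+\xi\delta_{01}+\rho\delta_{11}\le12\xi .$$
Lemma 11(1) gives $\delta_{01},\delta_{10}\le\delta_{11}$ whenever these are defined. In the algorithm, $l$ and $l'$ have means $\rho$ and $\rho'$ and are independent of $F_I$. The expected addition is therefore at most
$$(1-\rho')\delta_{00}+\rho\delta_{11}+(\rho+\xi)\delta_{01}\le(1-\rho')\delta_{00}+2\rho\delta_{11}+\xi\delta_{01}\le24\xi .\qquad◀$$

**Proof (of Theorem 2).** There are $\binom{d+s}s$ sequences of $d$ nonnegative integers with sum at most $s$. Take the first $k$ in lexicographic order, and run Algorithm 1 on their prefix tree. The nodes on the path to a leaf $(a_1,\dots,a_d)$ have $\sum_ja_j\le s$ left siblings in total. Thus every prefix of the labels is a union of at most $s$ complete subtrees, and $|D_t|\le s$ always.

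Once a subtree $I$ has been read, its output depends only on $W_I$. By Lemma 11(1), the possible values of $W_I$ give outputs that differ in at most one label, so all its other labels can be fixed. The buffer is therefore $s$. For each maximal completed subtree, it suffices to store this label and the fractional part of $Y_I$, which gives the memory bound. Lemma 12 bounds the stretch. ◀

**Proof (of Corollary 3).** The lower bounds in items 1 and 2 follow from Theorem 1 and (3). For the upper bounds, note that when $s\ge\log k$, the choice $d=\lceil\log k/\log(1+s/\log k)\rceil$ satisfies $\binom{d+s}{s}\ge(1+s/d)^d\ge k$. Apply Theorem 2, with $s=\Theta(M/\log k)$ in item 2.

For item 3, order each label tree so that the larger child comes first. Every prefix is then a union of at most $\log k$ subtrees. Label tree rounding changes the sum over a subtree by less than one, since it preserves that sum until only one of the subtree's labels is unfixed. Apply Theorem 1(a) with $s=\lceil\log k\rceil$. ◀

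## 5 Tight Exponents for Constant Stretch

In this section the order of the labels is fixed. We first show that each scale costs almost 2 in stretch.

▶ **Lemma 13.** *Let $\varepsilon=1/q$. Let $Z$ be a rounding of $\{0,\varepsilon\}^k$ with stretch $\alpha$ such that $\mathbb E\max_tD_t^2\le s^2$ for uniform $\mathbf y$. If $n,m\ge1$ are integers with $(qn)^m\le k$, then*
$$\alpha\ge1+2m\Big(1-\frac2q-\frac{2qs}{\sqrt n}\Big).$$

**Proof.** Take $B=qn$ and any window. At a node $J$, restrict to $n$ distinct children chosen uniformly at random. By Observation 5,
$$\mathbb E_\chi|\partial_cU_c|\le|\mathbb E_\chi\partial_cU_c|+\beta_c\le|\mathbb E_\chi\partial_cU_J|+\mathbb E_\chi|\partial_c(U_J-U_c)|+\beta_c .\tag{4}$$
We average (4) over $c$ and over the restriction, including the seed.

On the left, $\partial_cU_c=X-\varepsilon$ for an integer variable $X$. Marginals are preserved, so $\mathbb EX=\varepsilon$. Hence
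$$\mathbb E|X-\varepsilon|=2\,\mathbb E(X-\varepsilon)_+\ge2(1-\varepsilon)\,\mathbb EX_+\ge2\varepsilon(1-\varepsilon).$$

On the right, $\mathbb E_\chi\partial_cU_J=2\,\mathbb E_\chi[\chi_cU_J]$, so Bessel's inequality gives $\sum_c(\mathbb E_\chi\partial_cU_J)^2\le4\,\mathbb E_\chi U_J^2$. Since $\mathbb EU_J^2\le4s^2$, the first term averages to at most $4s/\sqrt n$. The second averages to at most $\gamma_J$, and the third to at most $\frac{n-1}{B-1}\gamma_J\le\varepsilon\gamma_J$. It follows that
$$\gamma_J\ge2\varepsilon(1-2\varepsilon)-4s/\sqrt n .$$
Finally, $\mathrm{Inf}(i,i)\ge\varepsilon$ for every $i$, so (1) gives $\varepsilon+\sum_j\gamma_j\le\alpha\varepsilon$. ◀

For the matching construction, we round most labels independently and repair the block sums using a sparse reserve. Constants below may depend on $m$ and on the order of a moment. By padding with zeros, assume that $k=B^m$ is large, and use the complete $B$-ary tree. Put $p=\log^{-3}k$ and $\Lambda=\lceil\log^4k\rceil$. Independently assign each label to class $j\in\{1,\dots,m-1\}$ with probability $p$ each, and to class 0 otherwise.

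Each class $j\ge1$ is first rounded on its own. We use three independent copies $Z^1,Z^2,Z^3$ of balanced label tree rounding. Each has stretch $O(\log k)$ [6, 8] and always has error $O(\log k)$ on every interval. Working coordinatewise within the class, form the half-integral vector
$$\tfrac12\Big(Z^1\big(\min(2\mathbf y,1)\big)+Z^2\big((2\mathbf y-1)_+\big)\Big).$$
Call its coordinates of value $\frac12$ *tokens*. Round the tokens with $Z^3$. Then toss one shared fair coin, and on heads complement all token values.

This procedure preserves marginals and has interval error $O(\log k)$. Changing an input coordinate by $\xi$ changes the value or token status of $O(\xi\log^2k)$ labels in expectation.

For a node $I$, let $V_I=\sum_{i\in I}\min(y_i,1-y_i)$. If $I$ has height $j\in\{1,\dots,m-1\}$, let $f_I$ be the part of this sum that comes from class $j$. Then $I$ contains at least $f_I-O(\log k)$ class-$j$ tokens of each value. Draw independent uniform thresholds $\theta_I,\theta'_I,\theta''_I$, and define the *capacity*
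$$\kappa_I=\Lambda\big\lfloor(f_I/(2\Lambda)-2)_++\theta'_I\big\rfloor .$$
Either $\kappa_I=0$ or $\Lambda\le\kappa_I\le f_I/2-\Lambda$. Let $\omega$ consist of the classes and the thresholds $\theta'_I$. From now on, $Y_I$ is the sum of $y_i$ over the class-0 labels of $I$.

**Algorithm 2** Rounding with Reserves

1. At each leaf $I$, set $W_I=\lfloor Y_I+\theta_I\rfloor$. A class-0 label outputs this value.
2. For $j=1,\dots,m-1$ and each node $I$ of height $j$:
   - Let $S_I$ be the sum of $W$ over the children of $I$, and let $X_I=\lfloor Y_I+\theta_I\rfloor-S_I$.
   - Let $\bar X_I$ be the point of $[-\kappa_I,\kappa_I]$ nearest to $X_I$, and let $\tau_I=\mathbb E[\bar X_I\mid\omega]$.
   - Set $C_I=\bar X_I-\lfloor\tau_I+\theta''_I\rfloor$ and $W_I=S_I+C_I$.
   - Flip the first $|C_I|$ eligible class-$j$ tokens of $I$, in a shared uniformly random order. The eligible tokens are those of value 0 if $C_I>0$, and those of value 1 otherwise.

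There are enough tokens, since $|C_I|\le2\kappa_I$.

▶ **Lemma 14.** *Algorithm 2 preserves marginals and has prefix error at most $k^{1/(2m)+o(1)}$.*

**Proof.** Condition on $\omega$. Then $C_I$ has mean zero and is independent of the tokens. Fix the token values before the coin toss, and consider a token that shares its value with $N-1$ other tokens of its class in $I$. Averaging over the coin and the random order, its expected change is $(\mathbb E(C_I)_+-\mathbb E(-C_I)_+)/(2N)=0$. So marginals are preserved.

Let $e_I=W_I-Y_I$ and $\sigma_I=S_I-Y_I$. Then $\sigma_I$ is the sum of the independent, centered errors $e$ of the children, and $\mathbb EX_I=0$. Fix an even $\ell\ge2$, and write $\|\cdot\|_\ell$ for the $L^\ell$ norm given $\omega$. The convex minimality of threshold rounding gives
$$\|X_I\|_\ell\le2\|\sigma_I\|_\ell,\qquad\|C_I\|_\ell\le4\|\sigma_I\|_\ell,\qquad\|e_I\|_\ell\le5\|\sigma_I\|_\ell .$$
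Rosenthal's inequality [11] states that independent centered variables $\zeta_a$ satisfy
$$\mathbb E\Big|\sum_a\zeta_a\Big|^\ell=O\Big(\sum_a\mathbb E|\zeta_a|^\ell+\Big(\sum_a\mathbb E\zeta_a^2\Big)^{\ell/2}\Big).$$
A leaf has $\mathbb E|e_I|^\ell\le V_I$, so induction on the height gives
$$\mathbb E|\sigma_I|^\ell=O\big(V_I+V_I^{\ell/2}\big).\tag{5}$$

Call $I$ *good* if $f_I\ge pV_I/2-\Lambda$. By the Chernoff bound, $I$ fails to be good with probability at most $e^{-\Lambda/4}$ over the classes. Since $f_I\le2\kappa_I+6\Lambda$, a good node has
$$V_I=O\big((\kappa_I+\Lambda)/p\big).\tag{6}$$
If $I$ is good and $\kappa_I=0$, then (5) and (6) give $\|e_I\|_\ell=O(\sqrt{\Lambda/p})$. If $I$ is good and $\kappa_I>0$, write
$$e_I=\big(\lfloor Y_I+\theta_I\rfloor-Y_I\big)-(X_I-\bar X_I)-\lfloor\tau_I+\theta''_I\rfloor .$$
Here $|X_I-\bar X_I|\le X_I^2/\kappa_I$ and $\tau_I=-\mathbb E(X_I-\bar X_I)$. Therefore $\|e_I\|_\ell\le2+2\|X_I\|_{2\ell}^2/\kappa_I=O(1/p)$.

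Suppose that all nodes are good. By Rosenthal's inequality, every sum of $e$ over a set of siblings has norm at most $\sqrt B\log^{O(1)}k$, and hence so does every $C_I$. A prefix discrepancy $D_t$ consists of at most $m$ such sums, parts of at most $m-1$ corrections $C_I$, and the $O(\log k)$ error of the initial reserve rounding. Thus
$$\big\|\max_t|D_t|\big\|_2\le k^{1/\ell}\sqrt B\,\log^{O(1)}k .$$
The event that some node is not good contributes $o(1)$, because $|D_t|\le k$. Since $\ell$ can be arbitrarily large, the lemma follows. ◀

▶ **Lemma 15.** *Algorithm 2 has stretch $2m-1+o(1)$.*

**Proof.** For $m=1$ the algorithm is independent rounding, so assume $m\ge2$. Let $\mathbf y'=\mathbf y+\xi\mathbf e_i$ with $\xi>0$, and let $\Delta$ denote the difference between the two runs.

Suppose first that $i$ is not in class 0, which has probability less than $mp$. Only one capacity changes, by at most $\xi/2$ in expectation. The later quantities on the path to the root arise from it through $O(1)$ Lipschitz maps, conditional expectations and threshold roundings. So they change by $O(\xi)$ in expectation. Changing one token, or changing $C_I$ by one, alters $O(1)$ outputs. This case contributes $O(p\,\xi\log^2k)=o(\xi)$.

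Now suppose that $i$ is in class 0, so that tokens and capacities do not change. Index the ancestors of $i$ by their heights $j=0,\dots,m-1$, and put
$$a_j=|\Delta\lfloor Y_j+\theta_j\rfloor|,\qquad b_j=|\Delta\lfloor\tau_j+\theta''_j\rfloor|,\qquad b_0=0 .$$
Given $\omega$, we have $\mathbb Ea_j=\xi$ and $\mathbb Eb_j=|\Delta\tau_j|$. Both $\bar X_j$ and $X_j-\bar X_j$ are nondecreasing in $X_j$, so
$$|\Delta\bar X_j|+|\Delta(X_j-\bar X_j)|=|\Delta X_j|\le|\Delta W_{j-1}|+a_j .$$
Since $W_j=\lfloor Y_j+\theta_j\rfloor-(X_j-\bar X_j)-\lfloor\tau_j+\theta_j''\rfloor$, this gives
$$|\Delta C_j|+|\Delta W_j|\le|\Delta W_{j-1}|+2a_j+2b_j .\tag{7}$$
At the last level we only need $|\Delta C_{m-1}|\le|\Delta W_{m-2}|+a_{m-1}+b_{m-1}$. Summing, the number of changed outputs is
$$a_0+\sum_{j=1}^{m-1}|\Delta C_j|\le2(a_0+\dots+a_{m-2})+a_{m-1}+2\sum_jb_j .$$
The terms in $a$ have total mean $(2m-1)\xi$. It remains to prove that $\mathbb E|\Delta\tau_j|=o(\xi)$.

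Condition on $\omega$. By (7), $|\Delta X_j|\le Q_j:=a_j+2\sum_{l<j}(a_l+b_l)$. Since $|\Delta\tau_j|\le\mathbb EQ_j$, induction gives $\mathbb EQ_j=O(\xi)$ for every $\omega$. We may therefore assume that node $j$ is good for $\mathbf y$. We may also assume $\kappa_j>0$, since otherwise $\tau_j=0$ in both runs.

Let $h_l$ be the sum of $e$ over the children of node $l$ that do not contain $i$. The value $S_l+\bar X_l$ lies between $S_l$ and $\lfloor Y_l+\theta_l\rfloor$, so $|e_l|\le|e_{l-1}|+|h_l|+|\tau_l|+2$. By (5), $|\tau_l|=O(\sqrt{1+V_j})$ in both runs for $l\le j$. Hence, for a suitable constant $c_0$, both runs satisfy
$$|X_j|\le\Gamma:=\sum_{l=1}^j|h_l|+c_0\sqrt{1+V_j}.$$
The variable $\Gamma$ depends only on thresholds off the path and $Q_j$ only on thresholds on it, so they are independent. By (5) and (6), $\mathbb E\Gamma=O(\sqrt{\kappa_j/p})$. When $\Gamma\le\kappa_j$, the difference $X_j-\bar X_j$ vanishes in both runs. Markov's inequality now gives
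$$|\Delta\tau_j|=|\mathbb E\,\Delta(X_j-\bar X_j)|\le\mathbb EQ_j\cdot\Pr[\Gamma>\kappa_j]=O\big(\xi/\sqrt{p\Lambda}\big)=o(\xi).\qquad◀$$

**Proof (of Theorem 4).** Since $\alpha>2m-1$, Lemmas 14 and 15 give the upper bound. For the lower bound, choose an integer $q\ge8m/(2m+1-\alpha)$ and let $n=\lfloor k^{1/m}/q\rfloor$. Lemma 13 gives $s=\Omega(\sqrt n)=\Omega(k^{1/(2m)})$. For a one-pass rounding, apply the same argument to the first $\lfloor k/2\rfloor$ labels, treating the other coordinates as part of the seed, and use Lemma 9. ◀

## References

1. N. Anari, A. Haqi, and E. Ma. On rounding on the hypersimplex. arXiv:2606.00996, 2026.
2. O. Barndorff-Nielsen. *Information and Exponential Families in Statistical Theory*. Wiley, 1978.
3. M. Bavarian, B. Ghazi, E. Haramaty, P. Kamath, R. L. Rivest, and M. Sudan. Optimality of correlated sampling strategies. *Theory of Computing*, 16, 2020.
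4. J. L. Bentley and J. B. Saxe. Decomposable searching problems I: Static-to-dynamic transformation. *J. Algorithms*, 1, 1980.
5. T. Cesari and R. Colomboni. Sharp normalized covariance bounds and constant-stretch correlated sampling on the hypersimplex. arXiv:2607.13990, 2026.
6. S. Chen, D. Di Castro, Z. Karnin, L. Lewin-Eytan, J. Naor, and R. Schwartz. Correlated rounding of multiple uniform matroids and multi-label classification. In *ICALP*, 2017.
7. A. Gupta, V. Gurunathan, R. Krishnaswamy, A. Kumar, and S. Singla. Online discrepancy with recourse for vectors and graphs. In *SODA*, 2022.
8. J. Naor, N. Raju, A. Shetty, A. Srinivasan, R. Valieva, and D. Wajc. Dimension-free correlated sampling for the hypersimplex. In *ITCS*, 2026. arXiv:2511.13573.
9. J. Naor, A. Srinivasan, and D. Wajc. Online dependent rounding schemes for bipartite matchings, with applications. arXiv:2301.08680.
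10. M. Pătraşcu and E. D. Demaine. Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput.*, 35, 2006.
11. H. P. Rosenthal. On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. *Israel J. Math.*, 8, 1970.
12. W. M. Schmidt. Irregularities of distribution, VII. *Acta Arith.*, 21, 1972.
13. A. Srinivasan. Distributions on level-sets with applications to approximation algorithms. In *FOCS*, 2001.
14. R. Tijdeman and G. Wagner. A sequence has almost nowhere small discrepancy. *Monatsh. Math.*, 90, 1980.
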